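# Why optimal launch trajectories need not end downwards

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum-fuel planar flight of a launcher upper stage is considered, with a strictly positive thrust following a linear or a bilevel profile. Cerf (2017) states that an optimal trajectory obeys a closed-loop steering law and ends at an apside, reached downwards if it is the perigee. We show that this theorem cannot be proved at full strength, because it is false. For each thrust model, a transfer between close, nearly circular ellipses is given for which global optima exist, and all of them miss the apsides and violate the steering law. In the linear example they end upwards. The valid part of the injection analysis follows from a short convexity argument. For a non-circular elliptical target, the injection is at an apside provided that the primer modulus has a zero first derivative and a non-positive second derivative at the final date. An optimal injection that does occur at the perigee is downwards, and one at the apogee is upwards.

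## 1. Introduction

Sizing an upper stage requires optimizing its thrust profile together with its trajectory. Knowing the steering law or the injection point in advance would remove most of the unknowns from this problem.

For impulsive or freely throttled engines, the classical tool is the primer vector of Lawden [1], which is the velocity costate of the maximum principle [2,3]. Its first integrals [4] and its expression along a coast [1,5] are explicit. For time-free coplanar transfers with free orientation, the optimal impulses are known to be apsidal [1,5,6]. Thrust arcs with a constant primer modulus, called intermediate-thrust arcs, have been excluded under various assumptions [7-9].

For continuously burning engines, Cerf derived a closed-loop steering law, first with a constant thrust [10] and then with a linear or bilevel thrust [11]. The main theorem of [11] adds that the injection is at an apside, reached downwards in the perigee case. I know of no other proof of this theorem and of no published correction.

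This paper set out to simplify that proof at full strength. **That goal cannot be met, because the theorem is false.** The following is proved instead.

- The apside property holds for an elliptical target under a condition on the primer at the final date only. The direction of arrival at an apside needs no such condition (Result 1). One convex function replaces the steering law, the costate formulas and the eliminations of [11].
- The constant primer modulus on which [11] relies holds on no optimal trajectory (Result 2).
- If impulsive restarts are allowed, any non-apsidal injection on an elliptical target can be improved (Result 3).
- Without restarts, the apside property and the steering law fail at the global optimum of certain nearly circular transfers, for both thrust models (Result 4).

The primer formulas used are those of [1,4,5]. Results 2 and 3 are variants of the classical facts recalled above, and no priority is claimed for them. Result 4 appears to be new. No result of [10,11] is used.

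Section §2 states the problem and proves Results 1 to 3. Section §3 builds the counterexamples.

## 2. Theoretical Analysis

The optimality conditions are recalled first. They show which step of [11] fails and what remains true at the injection point.

### 2.1 Optimal Control Problem

The planar motion starts from a given state at $t=0$ and follows

$$\dot{\vec r}=\vec v,\qquad \dot{\vec v}=\vec g+\alpha\vec u,\qquad \dot m=-\frac{T}{v_e},\qquad\text{with}\quad \vec g=-\frac{\mu}{r^3}\vec r,\quad \alpha=\frac Tm,\quad |\vec u|=1. \tag{1}$$

The thrust is strictly positive on $[0,t_f]$, with $t_f>0$. It is either linear or bilevel:

$$T=T_1+T_2t\qquad\text{or}\qquad T=\begin{cases}T_1&\text{if } t<t_1,\\ T_2&\text{if } t\ge t_1,\end{cases}\quad 0<t_1<t_f. \tag{2}$$

The target is given by the energy $w=v^2/2-\mu/r<0$ and the angular momentum $h=\vec r^{\perp}\cdot\vec v$. Here $\perp$ is the rotation by a right angle, oriented so that $h>0$ at the end. The word *elliptical* means an eccentricity $0<e<1$.

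The Optimal Control Problem (OCP) is to maximize the final mass over $\vec u(\cdot)$, $t_f$ and the thrust parameters. Equivalently, it minimizes $\Delta V=\int\alpha\,dt=v_e\ln(m_0/m_f)$.

Along an optimal trajectory, the Pontryagin Maximum Principle (PMP) [2,3] provides position, velocity and mass costates $(-\dot{\vec p},\vec p,p_m)$, not all zero. Write $\rho=|\vec p|$ and $G=\partial\vec g/\partial\vec r$. The Hamiltonian is $H_0+T\Phi$, with the notations

$$H_0=\vec p\cdot\vec g-\dot{\vec p}\cdot\vec v,\qquad \Phi=\frac\rho m-\frac{p_m}{v_e},\qquad A=\vec p\cdot\vec v^{\perp}-\dot{\vec p}\cdot\vec r^{\perp}. \tag{3}$$

- The costate equations and the maximization condition read
$$\ddot{\vec p}=G\vec p,\qquad \dot p_m=\frac{T\rho}{m^2},\qquad \vec p\cdot\vec u=\rho. \tag{4}$$
- The target is invariant under coasting and under rotation, and $t_f$ is free. Transversality gives
$$H_0=A=\Phi=0\quad\text{at } t_f. \tag{5}$$
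- Both models allow multiplying $T$ by a positive constant. Optimality of this parameter gives
$$\int_0^{t_f}T\Phi\,dt=0. \tag{6}$$

If $\vec p$ vanished identically, so would $p_m$, by Eqs. (4,5). Thus $\vec p$ is a nonzero solution of a linear second-order equation, and its zeros are isolated.

Let $\theta$ and $\gamma$ be the angles of $\vec u$ and $\vec v$ above the local horizontal. The theorem of [11] makes four claims about an optimal trajectory.

(i) The modulus $\rho$ is constant.

(ii) The thrust direction satisfies

$$v\sin(\gamma-\theta)=\sqrt{\frac\mu r}\,\frac{\sin\theta}{\sqrt{1-3\sin^2\theta}}. \tag{7}$$

(iii) An elliptical target is reached at an apside.

(iv) A perigee is reached downwards and an apogee upwards.

### 2.2 Thrust Direction

Since $\frac{d}{dt}(mp_m)=T\Phi$, Eqs. (5,6) give $m_0p_m(0)=m_fp_m(t_f)=v_e\rho_f$, where $\rho_f=\rho(t_f)$. The increase of $p_m$ is therefore

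$$v_e\rho_f\left(\frac1{m_f}-\frac1{m_0}\right)=\rho_f\int_0^{t_f} \frac{T}{m^2}\,dt.$$

Comparing with Eq. (4),

$$\int_0^{t_f}\frac{T}{m^2}\,(\rho-\rho_f)\,dt=0. \tag{8}$$

The final modulus is thus a weighted mean of $\rho$. In particular $\rho_f>0$, so that $\vec u=\vec p/\rho$ and the trajectory are smooth near $t_f$.

The equality of $mp_m$ at the two endpoints is Eq. (20) of [11], and it is correct. That paper then extends it to all dates, on the ground that the initial date is arbitrary, and deduces claim (i). The same step is made in [10] by invoking Bellman's principle.

This step is invalid. Re-optimizing the thrust parameters on a final portion of the flight generally produces a complete profile that is no longer of the form (2). That portion therefore need not be optimal for its own parametric problem.

We shall also need two identities, valid where $\rho>0$. They follow from Eqs. (1,4), the symmetry of $G$, and $G\vec r^{\perp}=\vec g^{\perp}$:

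$$\dot H_0=-\alpha\dot\rho,\qquad \dot A=0. \tag{9}$$

### 2.3 Injection Conditions

Consider a date at which $\rho>0$, $H_0=A=0$, and the osculating orbit is elliptical. The date $t_f$ qualifies if the target is elliptical.

The vectors $(\vec v,\vec g)$ and $(\vec r^{\perp},\vec v^{\perp})$ are independent, because the orbit is not circular. The equations $H_0=A=0$ therefore define a plane in the variables $(\vec p,\dot{\vec p})$, and these same two vectors lie in it. For some $(\nu_1,\nu_2)\neq0$,

$$\vec p=\nu_1\vec v+\nu_2\vec r^{\perp},\qquad \dot{\vec p}=\nu_1\vec g+\nu_2\vec v^{\perp}. \tag{10}$$

Along the coast through this state, the vector $\vec q=\nu_1\vec v+\nu_2\vec r^{\perp}$ satisfies $\ddot{\vec q}=G\vec q$. At the date considered, it has the same value and the same first two derivatives as $\vec p$. Its squared modulus is a strictly convex function of the radius alone:

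$$|\vec q|^2=F(r)=\nu_1^2\left(2w+\frac{2\mu}{r}\right)+2\nu_1\nu_2h+\nu_2^2r^2,\qquad F''=\frac{4\mu\nu_1^2}{r^3}+2\nu_2^2>0. \tag{11}$$

Hence, at that date,

$$\frac{d\rho^2}{dt}=F'\dot r,\qquad \frac{d^2\rho^2}{dt^2}=F''\dot r^2+F'\left(\frac{h^2}{r^3}-\frac{\mu}{r^2}\right). \tag{12}$$

If $\dot\rho=0$ and $\dot r\ne0$, the first equation gives $F'=0$, and the second then gives $\ddot\rho>0$. Thus $\dot\rho=0$ and $\ddot\rho\le0$ force $\dot r=0$.

Whenever $\dot r=0$, the thrust is horizontal by Eq. (10), so that

$$\ddot r=\frac{h^2}{r^3}-\frac\mu{r^2}=\pm\frac{\mu e}{r^2}, \tag{13}$$

with the plus sign at the perigee and the minus sign at the apogee. Just before that date, $\dot r$ has the opposite sign.

**Result 1.** *Consider an optimal trajectory of the OCP with an elliptical target.*

*(a) If $\dot\rho(t_f)=0$ and $\ddot\rho(t_f)\le0$, the injection is at an apside.*

*(b) If the injection is at an apside, then $\dot\rho(t_f)=0$ and the final thrust is horizontal. The perigee is reached downwards and the apogee upwards.*

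Part (b) proves claim (iv) in full. Part (a) obtains claim (iii) from a hypothesis weaker than claim (i). This hypothesis does not follow from optimality, as §3 will show.

The same calculation disposes of claim (i). Suppose that $\rho$ is constant on a short final interval. Then $H_0=A=0$ on it, by Eqs. (5,9). The osculating orbit cannot stay circular, since $\dot r=0$ and $v^2=\mu/r$ on an interval describe a motion without thrust. It is therefore elliptical on some open subinterval. There, Eqs. (12,13) give both $\dot r=0$ and $\ddot r\neq0$ at every date, which is impossible.

**Result 2.** *For an elliptical or circular target, $\rho$ is not constant on any final interval of an optimal trajectory of the OCP.*

A downward arrival on circular targets is also asserted in [11], from the final values $\theta=\dot\theta=0$ and $\ddot\theta>0$. These values make $\theta$ positive just before $t_f$, which by the sign rule of [11] would mean an upward arrival. No direction is claimed here for circular targets.

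### 2.4 Performance with a Restart

The function $F$ also identifies the freedom that the OCP lacks. Consider any trajectory of Eqs. (1,2) that ends on an elliptical target at a radius $r_f$ strictly between the apsidal radii $r_p$ and $r_a$.

Stop the engine slightly early, saving a small amount $d$ of $\Delta V$. The missing increment of $(w,h)$ is

$$z=\int\alpha\,(\vec v\cdot\vec u,\ \vec r^{\perp}\cdot\vec u)\,dt,$$

taken over the omitted interval.

A horizontal impulse $\xi$ at an apside changes $(w,h)$ by $\xi\,(v,r)+O(\xi^2)$. The vectors $b_p=(v_p,r_p)$ and $b_a=(v_a,r_a)$ of the target are independent. By the implicit function theorem, the target is reached by two apsidal impulses satisfying

$$\xi_pb_p+\xi_ab_a=z+O(d^2).$$

Among the four vectors $\nu$ with $\nu\cdot b_p=\pm1$ and $\nu\cdot b_a=\pm1$, choose one matching the signs of $\xi_p$ and $\xi_a$. Then $F(r_p)=F(r_a)=1$, and strict convexity gives $F(r_f)<1$. For small $d$,

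$$|\xi_p|+|\xi_a|=\nu\cdot z+O(d^2)\le d\sqrt{F(r_f)}+o(d)<d. \tag{14}$$

**Result 3.** *If coasts and impulsive restarts are allowed, every non-apsidal injection on an elliptical target is strictly improved by an earlier cut-off followed by two small apsidal impulses.*

## 3. Application

We return to the OCP without restarts. The example enlarges a nearly circular orbit slightly, at constant eccentricity. The fuel cost is expanded in the eccentricity, as is usual for such transfers [5,12]. The limit problem is then analyzed for each thrust model, and the conclusions are carried back to the exact problem.

### 3.1 Transfer Definition

Take $\mu=m_0=1$ and fix any $v_e>0$. Let $x$ be the osculating true anomaly *measured from the apogee*. In radial and horizontal components,

$$r=\frac{h^2}{1-e\cos x},\qquad \vec v=\frac1h\,(-e\sin x,\ 1-e\cos x). \tag{15}$$

The size of the orbit is measured by

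$$W=-\frac12\left(\sqrt{-2w}+\frac1h\right)=-\frac{1+\sqrt{1-e^2}}{2h}. \tag{16}$$

The data, given in Table 1, depend on a small parameter $\varepsilon>0$.

| | Linear model | Bilevel model |
|---|---|---|
| Initial orbit | $h=1,\ e=\varepsilon$ | $h=1,\ e=\varepsilon$ |
| Initial anomaly $x_0$ | $0$ | $-\delta$, with $\delta=1/10$ |
| Target | $\Delta W=\varepsilon^3,\ \Delta e=0$ | $\Delta W=\varepsilon^3,\ \Delta e=0$ |

Table 1: Data of the counterexamples

As in the standard existence argument [13], we temporarily allow $|\vec u|\le1$, keeping the same mass flow. This relaxation is removed in §3.5.

### 3.2 Fuel Expansion

With $\vec u=(u_r,u_\varphi)$, the Gauss variational equations [14] are

$$\begin{aligned}\dot h&=\alpha r u_\varphi,\\ \dot e&=-\alpha h\left[u_r\sin x+u_\varphi\left(\cos x+\frac{\cos x-e}{1-e\cos x}\right)\right],\\ \dot x&=\frac h{r^2}-\frac{\alpha h}{e}\left[u_r\cos x-u_\varphi\,\frac{2-e\cos x}{1-e\cos x}\,\sin x\right].\end{aligned} \tag{17}$$

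Suppose that $\Delta V\le2\varepsilon^3$. Whatever the duration, $h$, $e$ and $m$ then vary by $O(\varepsilon^3)$, and

$$\dot x=1+O(\varepsilon)+O(\alpha/\varepsilon). \tag{18}$$

Moreover $\dot W=\alpha\vec P\cdot\vec u$, where $\vec P=\frac12\left(\vec v/\sqrt{-2w}+\vec r^{\perp}/h^2\right)$. Expanding with Eq. (15),

$$\begin{aligned}\vec P&=\left(-\frac e2\sin x,\ \ 1+\frac{e^2}4+\frac{e^2}2\cos^2x\right)+O(e^3),\\ |\vec P|&=1+\frac{3e^2}{16}(3+\cos2x)+O(e^3).\end{aligned} \tag{19}$$

Call $\tau=T/\int T\,dt$ the *profile*, and write $\langle y\rangle=\int\tau y\,dt$. Since $\alpha/\Delta V=\tau\,(1+O(\varepsilon^3))$, we obtain

$$\Delta W=\Delta V\left[1+\frac{3\varepsilon^2}{16}\bigl(3+\langle\cos2x\rangle\bigr)+O(\varepsilon^3)\right]-\Lambda, \tag{20}$$

where $\Lambda=\int\alpha\,(|\vec P|-\vec P\cdot\vec u)\,dt\ge0$ is the steering loss.

For $\vec n=\vec P/|\vec P|$ we have $|\vec u-\vec n|^2\le2(1-\vec n\cdot\vec u)$. If $\Lambda=O(\varepsilon^2\Delta V)$, the Cauchy-Schwarz inequality therefore gives $\langle|\vec u-(0,1)|\rangle=O(\varepsilon)$. In that case Eq. (17) yields

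$$\Delta e=-2\,\Delta V\,\bigl[\langle\cos x\rangle+O(\varepsilon)\bigr]. \tag{21}$$

Define the *gain* $Q$ of a trajectory reaching the target by

$$\varepsilon^3=\Delta V\left[1+\frac{3\varepsilon^2}{16}(3+Q)\right].$$

Minimizing the fuel means maximizing $Q$. Let $Q^*(\varepsilon)$ be the supremum of the gain.

**Upper bound.** If $Q\ge0$, then $\Delta V\le\varepsilon^3$, and Eq. (20) gives $\Lambda=O(\varepsilon^2\Delta V)$. Eqs. (20,21) then give

$$Q\le\langle\cos2x\rangle+O(\varepsilon),\qquad \langle\cos x\rangle=O(\varepsilon). \tag{22}$$

**Lower bound.** Call a profile *regular* if it has the form (2), has integral one, and is strictly positive on a bounded interval $[0,t_f]$. Set

$$C(\tau)=\int_0^{t_f}\tau\cos(x_0+t)\,dt,\qquad N(\tau)=\int_0^{t_f}\tau\cos\bigl(2(x_0+t)\bigr)\,dt.$$

Fix a regular profile with $C(\tau)=0$ and $k=[\sin(x_0+t_f)-\sin x_0]/t_f\ne0$. Fly with $\vec u=\vec n$, so that $\Lambda=0$, and with

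$$T=\lambda\varepsilon^3\left[(1-s)\tau+\frac s{t_f}\right],\qquad \frac12\le\lambda\le\frac32,\qquad |s|\le\eta.$$

This thrust is admissible for small $\eta>0$. By Eqs. (18,20,21), as $\varepsilon\to0$,

$$\varepsilon^{-3}\,(\Delta W-\varepsilon^3,\ \Delta e)\longrightarrow(\lambda-1,\ -2k\lambda s),$$

uniformly on this rectangle of parameters.

For small $\varepsilon$, each component of this continuous map has opposite signs on the corresponding pair of opposite sides. By the Poincaré-Miranda theorem [15] the map has a zero, so the target is reached exactly. The gain there is $N(\tau)+O(\eta)+o(1)$, by Eq. (20). Letting $\eta\to0$,

$$\liminf_{\varepsilon\to0}Q^*(\varepsilon)\ge N(\tau). \tag{23}$$

**Limits.** Call a trajectory *nearly optimal* if it reaches the target with $Q\ge Q^*(\varepsilon)-\varepsilon$. In §3.3 and §3.4 we take any sequence of such trajectories with $\varepsilon\to0$, and pass to subsequences freely. Two consequences of Eq. (18) are used.

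- On an arc of bounded duration, the variation of $x(t)-t$ tends to zero.
- On an arc of duration $\ell\to\infty$ with an affine thrust, the thrust-weighted means of $\cos x$ and $\cos2x$ tend to zero.

For the second point, the normalized weight has maximum and total variation at most $2/\ell$. For $j=1,2$, write

$$\cos jx=\frac1j\frac{d}{dt}\sin jx+(1-\dot x)\cos jx.$$

Integrating the first term by parts bounds the mean by $O(1/\ell+\varepsilon)$.

### 3.3 Linear Model

Consider an affine profile on $[0,L]$, with slope $b$ and final value $\tau_f$. Integration by parts gives

$$C=\tau_f\sin L-b\,(1-\cos L),\qquad N=\tau_f\sin L\cos L-\frac b2\sin^2L.$$

When $C=0$, eliminating $b$ leaves

$$N=-\frac12\,\tau_f\sin L\,(1-\cos L). \tag{24}$$

An apsidal ending, $\sin L=0$, gives $N=0$. The regular profile with $L=3\pi/2$ and $b=-\tau_f$ does better, since it has $C=0$, $k\ne0$ and $N>0$. Hence $\liminf Q^*>0$, by Eq. (23).

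Along a nearly optimal sequence, Eq. (22) now excludes $t_f\to\infty$, which would give $\langle\cos2x\rangle\to0$. It also excludes $t_f\to0$, which would give $\langle\cos x\rangle\to1$.

The profiles therefore converge to a non-negative affine profile on some $[0,L]$, with $C=0$ and $N>0$. Eq. (24) forces $\tau_f>0$ and $\sin L<0$. Then $C=0$ gives $b<0$, so the limit is positive throughout.

*The limit profile is regular, and its final anomaly satisfies $\sin x<0$.*

### 3.4 Bilevel Model

As a test profile, switch at the anomaly $\delta$ and stop at $4\pi/3$, with levels in the ratio $\tau_1/\tau_2=\frac12+\frac{\sqrt3}{4\sin\delta}$. Then $C=0$, $k\neq0$, and

$$N(\tau)=\frac{\frac{\sqrt3}2\left(\frac12+\cos\delta\right)}{\frac{4\pi}3+\frac{\sqrt3}2\,\frac{\delta}{\sin\delta}}>\frac{1.29}{5.06}>\frac14. \tag{25}$$

Along a nearly optimal sequence, the fuel fractions of the two arcs converge to $\beta_1,\beta_2$, with sum one. Their durations converge to $\ell_1,\ell_2\in[0,\infty]$, and their starting anomalies converge modulo $2\pi$.

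Let $C_i$ and $N_i$ be the limiting means of $\cos x$ and $\cos2x$ on arc $i$. They are means over an interval of length $\ell_i$, with the conventions that they are point values if $\ell_i=0$ and zero if $\ell_i=\infty$. By Eqs. (22,23,25),

$$\beta_1C_1+\beta_2C_2=0,\qquad N:=\beta_1N_1+\beta_2N_2\ge\liminf Q^*>\frac14. \tag{26}$$

**Both arcs use fuel and have finite length.** We first check that $C_i=0$ implies $N_i\le1/4$. This is clear for the lengths $0$ and $\infty$. On an interval of length $\ell$ and midpoint $y$,

$$C_i=\cos y\,\frac{\sin(\ell/2)}{\ell/2},\qquad N_i=\cos2y\,\frac{\sin\ell}{\ell}.$$

If $C_i=0$, then $N_i$ equals $0$ or $-\sin\ell/\ell$. The latter is at most $0$ for $\ell\le\pi$, at most $1-\pi/4<1/4$ for $\pi\le\ell\le4$, and at most $1/4$ for $\ell\ge4$.

Eq. (26) therefore requires $\beta_1C_1=-\beta_2C_2\ne0$. Both fractions are positive and both lengths are finite.

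**The second arc has positive length and ends off the apsides.** Denote the limit arcs by $[x_0,x_1]$ and $[x_1,x_2]$, and let $S_i$ be the mean of $\sin x$ on arc $i$. Direct integration gives

$$N_1=C_1\cos x_1-S_1\sin x_0,\qquad N_2=C_2\cos x_1-S_2\sin x_2.$$

These formulas also hold for zero lengths. The terms in $\cos x_1$ cancel by Eq. (26), so that

$$\frac14<N=-\beta_1S_1\sin x_0-\beta_2S_2\sin x_2\le\frac1{10}-\beta_2S_2\sin x_2. \tag{27}$$

Thus $S_2\sin x_2<0$. This gives $\sin x_2\neq0$. It also gives $\ell_2>0$, since otherwise $S_2=\sin x_2$.

**The first arc has positive length.** Otherwise it is an impulse of weight $\beta_1$ at $-\delta$. Then $C_1>0$ and $C_2<0$, so that $x_2>\pi/2$ and $\sin x_2\ne\sin x_0$.

Replace this impulse by an additional level $\beta_1/(2\tan\delta)$ on $[-\delta,\delta]$.

- Its contribution to $C$ remains $\beta_1\cos\delta$.
- Its contribution to $N$ rises from $\beta_1\cos2\delta$ to $\beta_1\cos^2\delta$.
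- Its weight falls from $\beta_1$ to $\beta_1\delta/\tan\delta$.

After normalization we have a regular bilevel profile with $C(\tau)=0$, $k\neq0$ and $N(\tau)>N$. This contradicts Eqs. (23,26).

*The limit profile is regular, and its final anomaly satisfies $\sin x\ne0$.*

### 3.5 Optimal Trajectories

For either model, every nearly optimal sequence has a subsequence with a regular limit profile and a non-apsidal limit endpoint. Consequently there are a compact set $K$ of regular profile parameters and a constant $c>0$ such that, for small $\varepsilon$, every nearly optimal trajectory satisfies

$$\tau\in K,\qquad |\sin x(t_f)|\ge c, \tag{28}$$

with $\sin x(t_f)\le-c$ in the linear case. Indeed, if this failed, taking larger and larger $K$ and smaller and smaller $c$ and $\varepsilon$ would produce a sequence with no such subsequence.

**Existence.** Fix a small $\varepsilon$ and a sequence of trajectories with $Q\to Q^*(\varepsilon)$. This supremum is finite by Eq. (22), so $\Delta V$ has a positive limit. By Eq. (28), the dates and thrust parameters converge, along a subsequence, to admissible values.

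Rescale time to $[0,1]$. The states stay in a compact set away from $r=0$ and have bounded derivatives. Along a further subsequence they converge uniformly, and the controls converge weakly-* to a control with $|\vec u|\le1$. Since Eq. (1) is affine in $\vec u$, the limit is a global optimum of the relaxed problem.

Eqs. (4-6) apply to that problem as well. The zeros of $\vec p$ are isolated, so $\vec p\cdot\vec u=\rho$ forces $|\vec u|=1$ almost everywhere. The original OCP therefore has a global optimum, with the same gain $Q^*(\varepsilon)$.

**Injection point.** Every global optimum satisfies Eq. (28). Its final radial velocity, $-e\sin x/h$, is nonzero. In the linear case it is positive.

**Steering law.** Suppose that a global optimum satisfies Eq. (7) at $t_f$. Expanding $\sin(\gamma-\theta)$ in that equation gives $|\sin\theta|\le|\tan\gamma|=O(\varepsilon)$. By Eq. (10),

$$\rho\sin\theta=\nu_1\dot r,\qquad \rho\,v\sin(\gamma-\theta)=\nu_2\,r\dot r.$$

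Since $\dot r\ne0$, Eq. (7) becomes $\nu_2=\nu_1r_f^{-3/2}\,(1+O(\varepsilon^2))$. Normalizing $|\nu_1|=1$, Eq. (11) gives

$$F(r_f)=4+O(\varepsilon),\qquad F'(r_f)=O(\varepsilon^2),\qquad F''(r_f)=6+O(\varepsilon).$$

The duration is bounded and $\Delta V\le\varepsilon^3$. By Gronwall's inequality, the trajectory differs by $O(\varepsilon^3)$ from the backward coast through its final state, and $\vec p-\vec q=O(\varepsilon^3)$. Since $r=1+\varepsilon\cos x+O(\varepsilon^2)$, Taylor's formula yields

$$\rho-\rho_f=\frac34\,\varepsilon^2\bigl(\cos x-\cos x(t_f)\bigr)^2+O(\varepsilon^3). \tag{29}$$

By Eq. (22), the mean of the squared factor is at least $\frac12-O(\varepsilon)$. Since $m=1+O(\varepsilon^3)$, this contradicts Eq. (8) for small $\varepsilon$.

**Result 4.** *For either thrust model, with the data of Table 1 and $\varepsilon$ small enough, the OCP has a global optimum with a finite duration and a strictly positive thrust. Every global optimum ends away from both apsides and violates the steering law (7) at $t_f$. In the linear case, every global optimum ends upwards.*

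The planet radius does not enter the OCP, but it can be chosen so that the start is sub-orbital, as in [11]. Along an optimum, the estimates leading to Eq. (21) show that the osculating perigee $r_p=h^2/(1+e)$ satisfies

$$r_p(t)-r_p(0)=2\,\Delta V\left[\int_0^t\tau\,(1+\cos x)\,dt'+O(\varepsilon)\right].$$

For small $\varepsilon$ we have $t_f>1$ by Eq. (22), and this difference is positive on $[1,t_f]$ by Eq. (28). On $[0,1]$ we have $r>1>r_p(0)$. A surface placed just above $r_p(0)$ therefore cuts the initial orbit, while the optimal trajectory and the target stay above it.

## 4. Conclusion

The injection conditions of a continuously thrusting upper stage have been re-examined for linear and bilevel profiles. Optimizing the scale of the thrust makes the final primer modulus equal to a weighted mean of the modulus. It does not make the modulus constant.

Of the four claims of [11] listed in §2.1, the first holds on no optimal trajectory, the second and third have counterexamples at the global optimum, and the fourth is true. The convexity of $F$ recovers the apside property for elliptical targets under an explicit final condition. It also shows that a non-apsidal injection can always be improved when impulsive restarts are allowed.

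The counterexamples are small transfers between nearly circular orbits, and they do not settle the numerical geostationary transfer case of [11]. Nor do they rule out Eq. (7) as a useful approximation, since the direction $\vec P$ of Eq. (19) has the same small-angle form $\theta\approx\gamma/2$. Bounding the fuel lost by using Eq. (7) on realistic launches is left open.

**Acronyms**

| | |
|---|---|
| OCP | Optimal Control Problem |
| PMP | Pontryagin Maximum Principle |
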